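# Functional Treatment Allocation with Covariates: Exact Regret Rates for Smooth Targets and Rough Outcome Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential assignment to $K$ treatments that are ranked by a functional of the conditional outcome distribution. The existing regret bound is governed by the smoothness of the entire conditional distribution, even when the targeted characteristic varies much more smoothly. We separate these two kinds of smoothness. When they coincide, we determine the minimax expected regret up to constants, in both the horizon and $K$. When they differ, polynomially smaller regret is possible, and for sufficiently smooth functionals exactly two minimax rates occur. If the level sets of the functional are flat, only the smoothness of the target matters. If they are curved, a second term appears, in which $K$ enters through $\sqrt K$. This rate is attained by giving close neighbours the same treatment.

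**Keywords:** bandits with covariates, distributional targets, minimax regret, margin condition, cluster randomization.

## 1 Introduction

Sequential treatment allocation with covariates is well understood when treatments are ranked by their conditional means. Suppose these are $\beta$-Hölder in $d$ covariates and satisfy a margin condition with exponent $\alpha$. Building on Rigollet and Zeevi (2010), Perchet and Rigollet (2013) obtain expected regret of order $n(K\log K/n)^{\beta(1+\alpha)/(2\beta+d)}$ over $n$ subjects. No other feature of the outcome distribution needs to be smooth. Less is known for other targets. Kock and Thyrsgaard (2017) treat functions of the mean and the variance. The closest work to ours is Kock, Preinerstorfer and Veliyev (2020), henceforth KPV, who allow any Lipschitz functional. For $\gamma$-Hölder conditional cdfs and $\alpha\in(0,1)$, their main result (Theorem 3.7) bounds expected regret by a multiple of
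$$K\log(n)\,n^{1-\gamma(1+\alpha)/(2\gamma+d)}.\tag{1}$$
Their Theorem 3.9 matches the power of $n$ when $K=2$.

Two questions remain. The first is the correct replacement for the factor $K\log n$. The second matters more: (1) is driven by the roughest feature of the distribution, whether or not the decision maker cares about that feature. Income levels, for instance, may change erratically with location while a scale-free inequality index changes slowly. Can a policy exploit the smoothness $\beta\ge\gamma$ of the target itself?

This article answers both questions. Put
$$\mu=\frac{\beta}{2\beta+d},\qquad \lambda=\Big(1+\frac d{2\beta}+\frac d{4\gamma}\Big)^{-1}.$$
In the model of KPV, which is the case $\beta=\gamma$, we show that the minimax expected regret has order $n(K/n)^{\mu(1+\alpha)}$. For $\beta>\gamma$ this formula remains valid for *flat* functionals, such as quantiles. For smooth *curved* functionals, such as mean–variance criteria and Gini welfare, the minimax order is
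$$n\max\big\{(K/n)^{\mu},\ (\sqrt K/n)^{\lambda}\big\}^{1+\alpha}.\tag{2}$$
For example, fix $K$ and let $d=\beta=1$, $\gamma=1/10$ and $\alpha=1/2$. Then (1) gives $n^{7/8}\log n$, whereas the exact order is $n^{5/8}$ for Gini welfare and $n^{1/2}$ for the median.

The exponent $\lambda$ is known from estimation theory. Shen et al. (2020) found it for a univariate variance function, and Kennedy et al. (2024) for treatment effects. The use of close pairs of covariates appears in Müller et al. (2003), Robins et al. (2008) and Frongillo et al. (2018). Convex level sets are familiar from the theory of elicitation (Gneiting, 2011). Our contribution is the regret theory, the dependence on $K$, and the classification of smooth functionals into two rates.

Section 2 sets out the model and defines flat and curved functionals. Section 3 describes the policy, bounds its regret and its number of suboptimal assignments, and gives the lower bounds. All proofs are in the appendices.

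## 2 The setup and two kinds of functionals

Subject $t$ has covariates $X_t\in[0,1]^d$ and potential outcomes $Y_{1,t},\dots,Y_{K,t}\in[a,b]$. Subjects are i.i.d., and $n\ge K\ge2$. A policy chooses a treatment $\pi_t$ from $X_t$, past observations and independent randomization, and then observes only $Y_{\pi_t,t}$.

Let $\mathscr F$ be the set of cdfs of distributions on $[a,b]$. We fix a non-empty $\mathscr D\subseteq\mathscr F$ and a functional $\mathsf T:\mathscr F\to\mathbb R$. The following condition of KPV is maintained throughout.

**Assumption 2.1.** $|\mathsf T(F)-\mathsf T(G)|\le C\|F-G\|_\infty$ for all $F\in\mathscr D$ and $G\in\mathscr F$. The value of $\mathsf T$ at an empirical cdf is a Borel function of the sample.

Write $F^i(\cdot,x)$ for the cdf of $Y_{i,t}$ given $X_t=x$, and $F^i_B$ for its cdf given $X_t\in B$. Define
$$f_i(x)=\mathsf T(F^i(\cdot,x)),\qquad \Delta_i(x)=\max_j f_j(x)-f_i(x).$$
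Let $\Delta(x)$ be the smallest positive $\Delta_i(x)$, or $0$ if there is none. The regret and the number of suboptimal assignments are
$$R_n=\sum_{t=1}^n\Delta_{\pi_t}(X_t),\qquad S_n=\sum_{t=1}^n\mathbf 1\{\Delta_{\pi_t}(X_t)>0\}.$$

Fix $0<\gamma\le\beta\le1$, $\alpha\ge0$, $0<\underline c\le1\le\bar c$, $L,L'>0$ and $C_0\ge1$. The class $\mathcal P$ consists of the joint distributions such that, for all $i,x,x'$:

- **(P1)** $F^i(\cdot,x)\in\mathscr D$, and $X_t$ has a density with values in $[\underline c,\bar c]$;
- **(P2)** $\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le L\|x-x'\|^\gamma$;
- **(P3)** $|f_i(x)-f_i(x')|\le L'\|x-x'\|^\beta$;
- **(P4)** $\mathbb P(0<\Delta(X_t)\le u)\le C_0u^\alpha$ for all $u>0$.

For $\beta=\gamma$ and $L'=CL$, condition (P3) follows from (P2), and we recover the class of KPV. For $\alpha=0$, the margin condition (P4) is void. We write $\mathcal P^*$ for the subclass of $\mathcal P$ in which the density of $X_t$ is also $\gamma$-Hölder with constant $L$.

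To measure the smoothness of $\mathsf T$, consider forms
$$A(D_1,\dots,D_m)=\int\varphi\,dD_1\cdots dD_m$$
on the linear span of $\mathscr F$, where $\varphi$ is a bounded symmetric Borel kernel. We call $F\mapsto A(F,\dots,F)$ a *polynomial of degree $m$*. Its *norm* is the least $c$ such that $|A(D_1,\dots,D_m)|\le c\prod_j\|D_j\|_\infty$.

**Assumption 2.2.** There are $s\ge1$, $m\in\mathbb N$ and $C'$ such that every $G\in\mathscr F$ admits a polynomial $\Phi_G$ of degree $m$ and norm at most $C'$ with
$$|\mathsf T(F)-\Phi_G(F)|\le C'\|F-G\|_\infty^s\quad\text{for all }F\in\mathscr D.$$
For empirical cdfs $G$, the kernel is jointly Borel in its arguments and the sample.

For $s=1$ this follows from Assumption 2.1, with $\Phi_G\equiv\mathsf T(G)$. One of our lower bounds uses the non-degeneracy condition of KPV.

**Assumption 2.3.** $\mathscr D$ contains a segment $\{\tau H_1+(1-\tau)H_2:\tau\in[0,1]\}$ along which $\mathsf T$ increases in $\tau$ with slope at least $c_->0$.

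We call $\mathsf T$ **curved** if $\mathscr D$ contains the convex hull of three cdfs $H_0,H_1,H_2$ such that
$$(u,v)\mapsto\mathsf T\big((1-u-v)H_0+uH_1+vH_2\big)$$
is $C^2$ near an interior point of the triangle, at which its gradient is non-zero and its level curve has non-zero curvature.

We say that $\mathsf T$ is *$C^2$ on mixtures* if, for all $F_1,\dots,F_q\in\mathscr D$, the map $w\mapsto\mathsf T(\sum_jw_jF_j)$ is $C^2$ on the relative interior of the simplex. We call $\mathsf T$ **flat** if $\mathscr D$ is convex and one of the following holds:

- **(F1)** the value of $\mathsf T$ at any mixture of $F,G\in\mathscr D$ lies between $\mathsf T(F)$ and $\mathsf T(G)$;
- **(F2)** $\mathsf T$ is $C^2$ on mixtures and is not curved.

**Remark 2.4 (Examples).** Means and quantiles satisfy (F1). The variance, mean–variance criteria and Gini welfare $a+\int_a^b(1-F(y))^2dy$ are polynomials of finite norm. They satisfy Assumption 2.2 with $m=2$ and every $s$. By Taylor's theorem, the assumption also holds for any function of finitely many such polynomials that is Hölder smooth of order $s$. Since $\int\phi\,dF$ has finite norm when $\phi$ has bounded variation, this covers the Gini and Theil indices for every $s$, provided $a>0$.

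On $\mathscr D=\mathscr F$, the variance-based, Gini and Theil functionals are curved. Indeed, on mixtures of three point masses their level curves are, in affine coordinates, parabolas, ellipses and graphs of $u\mapsto u(\text{const}+\log u)$, respectively.

For a flat functional, pooling the subjects in a cube causes no bias beyond the variation of the target.

**Lemma 2.5.** *Let $\mathsf T$ be flat and let (P1) and (P2) hold. For every cube $B\subseteq[0,1]^d$ and every $G\in\mathscr F$, the distance from $\mathsf T(G)$ to $[\inf_Bf_i,\sup_Bf_i]$ is at most $C\|G-F_B^i\|_\infty$.*

## 3 The F-Halving policy

The policy is assembled from *local experiments*. Each kind of experiment has an accuracy $\delta(N,k)\in(0,1]$, defined for $1\le k\le N$. Let $\langle z\rangle$ be the smallest integer power of $2$ that is at least $z$, and put $\rho(N,k)=\langle\delta(N,k)^{1/\beta}\rangle$.

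An experiment lasts for $N$ consecutive arrivals and operates on a dyadic cube $B$ of side $\rho(N,k)$. It has $k$ *slots*, each holding a treatment. Every arrival in $B$ is sent to a uniformly distributed slot and receives the treatment held there. At the end, the experiment returns an estimate $\hat f_j$ for each slot $j$. The empirical cdf of an empty sample is a fixed element of $\mathscr F$.

**The plug-in experiment** has accuracy $\delta(N,k)=(k/N)^\mu$. Subjects draw their slots independently, and $\hat f_j$ is $\mathsf T$ evaluated at the empirical cdf of the outcomes in slot $j$.

**The clustered experiment** requires Assumption 2.2. Its accuracy is
$$\delta(N,k)=\max\big\{(k/N)^\mu,\ (\sqrt k/N)^\lambda,\ (k/N)^\kappa\big\},\qquad\kappa=\frac{s\gamma}{2\gamma+d}.\tag3$$
Divide $B$ into dyadic *blocks* of side $\langle(k/N)^{1/(2\gamma+d)}\rangle$, and these into dyadic *cells* of side $h_0=\langle N^{-1/d}\rangle$. Let $J\ge0$ be the least integer with $4^{-J}h_0\le\delta(N,k)^{1/(2\gamma)}$, and set
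$$h_1=2^{-J}h_0,\qquad h_2=4^{-J}h_0,\qquad M=4^{Jd}.$$
During the first $\lfloor N/2\rfloor$ arrivals, subjects draw their slots independently. This yields a pilot empirical cdf for every block and slot. Each *cell* then draws one slot, independently and uniformly, and all remaining arrivals in that cell are sent to it.

Let $\mathcal Q_j$ be the set of cells that drew slot $j$ and receive at least $m+3$ of the remaining arrivals. For $Q\in\mathcal Q_j$, let $G$ be the pilot cdf of its block and slot, and let $A$ be the form of $\Phi_G$. Let $I_1,I_2,I_3,I_1',\dots,I_m'$ be the cdfs of the point masses at the first $m+3$ second-stage outcomes in $Q$. Define
$$V_q=\binom mqA(I_1-I_1',\dots,I_q-I_q',I_{q+1}',\dots,I_m'),\qquad q=0,1,2,3,$$
with $V_q=0$ if $q>m$. Let $W_Q=M$ if the first two of these subjects share a dyadic cube of side $h_2$, and $W_Q=0$ otherwise. Let $W_Q'=M$ if the first three share a dyadic cube of side $h_1$, and $W_Q'=0$ otherwise. The estimate is
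$$\hat f_j=\frac{\sum_{Q\in\mathcal Q_j}U_Q}{\sum_{Q\in\mathcal Q_j}W_Q},\qquad U_Q=W_Q(V_0+V_1+V_2)+W_Q'V_3,$$
projected onto the bounded interval $[\inf\mathsf T,\sup\mathsf T]$. If the denominator vanishes, we take $\inf\mathsf T$.

Pairs recover the quadratic effect of the variation within a cell, and triples recover the cubic effect. This parallels the expansions of Birgé and Massart (1995) and Kerkyacharian and Picard (1996) for integral functionals of a density. Randomizing by cell gives each slot a fraction $1/k$ of the close pairs, whereas individual randomization would give $1/k^2$. This is the origin of $\sqrt k$ in (3).

The policy below selects a leader by repeated halving and then compares every slot with it. This scheme adapts the elimination algorithms of Even-Dar et al. (2006) and Karnin et al. (2013). The successive refinement of bins follows Perchet and Rigollet (2013).

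> **Policy 1 (F-Halving).**
>
> **Inputs:** $n$, $K$, and a local experiment with accuracy $\delta(\cdot,\cdot)$.
>
> **Set:** $\bar r=\lceil\log_2K\rceil$, $\bar K=2^{\bar r}$, $\nu=2\beta/(3\beta+2d)$, and
> $$n_l=2^l\bar K,\quad N_{l,r}=\lceil(3/4)^rn_l\rceil,\quad k_r=2^{-r}\bar K,\quad\tau_l=\delta(n,K)(2n/n_l)^\nu.$$
> Run epochs $l=0,1,\dots$ until $n$ subjects have been assigned. The *bins* of epoch $l$ are the dyadic cubes of side $\rho(n_l,\bar K)$. Each bin has $\bar K$ slots. In epoch $0$, every treatment occupies at least one slot. Afterwards, a bin copies the slots of the previous bin containing it. In all bins $B$ simultaneously, let $\mathcal S_0$ be the set of all slots and proceed as follows.
>
> 1. For $r=0,\dots,\bar r$, use the next $N_{l,r}$ arrivals to run the experiment with slots $\mathcal S_r$ on the dyadic subcube of side $\rho(N_{l,r},k_r)$ at the lower corner $x_B$ of $B$. Send the other arrivals in $B$ to uniformly drawn slots of $\mathcal S_r$. Call the estimates $\hat f_{r,j}$. If $r<\bar r$, let $\mathcal S_{r+1}$ be the half of $\mathcal S_r$ with the largest estimates, breaking ties by index.
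> 2. Let $j^*$ be the single element of $\mathcal S_{\bar r}$. Copy its treatment into every slot $j$ with $\hat f_{0,j}<\hat f_{\bar r,j^*}-\tau_l$.

The policy uses none of $\alpha,C_0,C,L,L',\underline c,\bar c$. From now on, constants $c$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathsf T$, $\mathscr D$ and the fixed parameters of Section 2. They never depend on $n,K,N,k$ or on the distribution.

### 3.1 Upper bounds on the maximal expected regret

**Theorem 3.1.** *Let $\alpha\beta\le d$. For all $n\ge K\ge2$, F-Halving satisfies*
$$\sup\mathbb E R_n\le c\,n\,\delta(n,K)^{1+\alpha},\qquad\sup\mathbb E S_n\le c\,n\,\delta(n,K)^\alpha$$
*in each of the following cases.*

*(i) Either $\beta=\gamma$ or $\mathsf T$ is flat, and the plug-in experiment is used. The suprema are over $\mathcal P$.*

*(ii) Assumption 2.2 holds and the clustered experiment is used. Put $\gamma^*=\beta d/(4\beta+2d)$. The suprema are over $\mathcal P$ if $m\le2$ or $\gamma\ge\gamma^*/3$, and over $\mathcal P^*$ otherwise.*

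With $\beta=\gamma$, part (i) replaces the factor $K\log n$ in (1) by $K^{\gamma(1+\alpha)/(2\gamma+d)}$. It also extends the range of $\alpha$ and removes the convexity of $\mathscr D$ that KPV require. With $\beta>\gamma$, the power of $n$ is strictly smaller than in (1) for every flat functional and every functional with $s>1$. Note that $\lambda<\mu$ exactly when $\gamma<\gamma^*$.

### 3.2 Optimality properties

**Theorem 3.2.** *Let $\alpha\beta\le1$, and let $C_0$ exceed a constant that does not depend on $n$ or $K$. In each case below, every policy satisfies*
$$\sup\mathbb ER_n\ge c\,n\,\delta^{1+\alpha},\qquad\sup\mathbb ES_n\ge c\,n\,\delta^\alpha,$$
*where $c>0$ and the suprema are over the members of $\mathcal P$ with uniform covariates.*

*(i) Assumption 2.3 holds, $n\ge K\ge2$, and $\delta=(K/n)^\mu$.*

*(ii) $\mathsf T$ is curved, $n\ge K\ge2$, and $\delta=\max\{(K/n)^\mu,(\sqrt K/n)^\lambda\}$.*

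*(iii) The number $s\ge1$ is such that $\kappa<\mu$, $\delta=n^{-\kappa'}$ for a fixed $\kappa'>\kappa$, and $n$ is large. Here $\mathsf T$ is a suitable functional, independent of $n$, that satisfies Assumptions 2.1 and 2.2 with this $s$ and $\mathscr D=\mathscr F$.*

Part (i) shows that $n(K/n)^{\gamma(1+\alpha)/(2\gamma+d)}$ is the exact minimax order in the model of KPV. Part (iii) shows that the exponent $\kappa$ in (3) cannot be raised in general. In particular, taking $s=1$, Lipschitz continuity of $\mathsf T$ alone does not allow a better power of $n$ than (1), however large $\beta\le1$ is. For smooth functionals, the two theorems give a complete classification.

**Corollary 3.3.** *Let $\alpha$ and $C_0$ be as in Theorem 3.2, and let $\mathscr D$ be convex. Suppose that $\mathsf T$ is non-constant on $\mathscr D$, is $C^2$ on mixtures, and satisfies Assumption 2.2 with $s\ge\beta/\gamma$. Then, uniformly in $n\ge K\ge2$,*
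$$\inf_\pi\sup_{\mathcal P^*}\mathbb ER_n\asymp\begin{cases}n\,(K/n)^{\mu(1+\alpha)}&\text{if $\mathsf T$ is not curved,}\\[2pt] n\max\{(K/n)^\mu,(\sqrt K/n)^\lambda\}^{1+\alpha}&\text{if $\mathsf T$ is curved.}\end{cases}$$
*The same holds over $\mathcal P$ if $\mathsf T$ is not curved, if $m\le2$, or if $\gamma\ge\gamma^*/3$. For $\mathbb ES_n$, replace $1+\alpha$ by $\alpha$.*

As in Rigollet and Zeevi (2010) and KPV, the lower bounds come from testing problems on small cubes. For part (ii), we let a cdf oscillate rapidly along a curved level set. The oscillation shifts the target but leaves the law of each single observation unchanged, so only neighbouring subjects carry information. Shen et al. (2020) hide a variance in a related way, using gaps in the design. We use a random phase instead, which works for uniform covariates. Part (iii) uses moment matching, in the spirit of Lepski et al. (1999).

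## 4 Conclusion

Whether a smooth target can be exploited depends on the geometry of the functional. For flat functionals, roughness of the remaining features costs nothing. For smooth curved functionals, its cost is exactly the second term in (2).

Three matters are left open. We do not know whether $\mathcal P^*$ can be replaced by $\mathcal P$ when $m\ge3$ and $\gamma<\gamma^*/3$; rough designs do change the rates in related estimation problems (Aronow and Lopatto, 2026; Hou and Li, 2026). The third term of (3) is shown to be sharp only in its power of $n$. Finally, the policy needs the horizon and the smoothness exponents as inputs.

# Appendices

## A Auxiliary results

Write $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. Moment bounds are asserted for every fixed $p\ge1$, with constants that may depend on $p$. We use four standard facts.

- The empirical cdf of $j$ i.i.d. draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>z)\le2e^{-2jz^2}$ (Massart, 1990).
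- A sum of independent indicators with mean $\Lambda$ is below $\Lambda/2$ with probability at most $e^{-\Lambda/8}$ (Chernoff).
- A sum of independent centred variables bounded by $z$, with total variance $v$, has $L^p$ norm $O(\sqrt v+z)$ (Bernstein).
- Multinomial counts $N_i$ are negatively associated. Hence $\mathbb E\prod_ig_i(N_i)\le\prod_i\mathbb Eg_i(N_i)$ for non-negative non-increasing $g_i$ (Joag-Dev and Proschan, 1983).

Suppose that, during $N$ arrivals, the subjects in a cube $B$ draw independently from $k$ slots. By the first two facts, the empirical cdf $\hat F$ of a slot holding treatment $i$ satisfies
$$\big\|\,\|\hat F-F^i_B\|_\infty\big\|_{L^p}\lesssim\big(N\,\mathbb P(X_t\in B)/k\big)^{-1/2}.\tag4$$

**Lemma A.1.** *In either case of Theorem 3.1, if slot $j$ of a local experiment on $B$ holds treatment $i$, then $\|\hat f_j-f_i(x_0)\|_{L^p}\lesssim\delta(N,k)$ for every $x_0\in B$.*

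*Proof.* Write $\delta=\delta(N,k)$ and suppress $i$ and $j$. By (P3), $f$ varies by $O(\delta)$ on $B$.

For the plug-in experiment, the right side of (4) is $O(\delta)$, because $N\delta^{2+d/\beta}=k$. If $\mathsf T$ is flat, apply Lemma 2.5 with $G=\hat F$. If $\beta=\gamma$, then $\|F_B-F(\cdot,x_0)\|_\infty\lesssim\delta$, and we apply Assumption 2.1 at $F(\cdot,x_0)\in\mathscr D$.

Now consider the clustered experiment. The error is bounded, so we may assume that $N$ exceeds any fixed constant. Since $\lambda\le4\gamma/d$ and $\delta\ge N^{-\lambda}$,
$$h_0^{4\gamma}\lesssim\delta,\qquad h_2^{2\gamma}\le\delta,\qquad h_0^\gamma h_1^{2\gamma}=h_0^{2\gamma}h_2^\gamma\lesssim\delta.\tag5$$

**Step 1: The pilot.** For a cell $Q$ with pilot $G$, let $\xi_Q=\sup_{x\in Q}\|F(\cdot,x)-G\|_\infty$. By (P2) and (4) applied to the block, $\|\xi_Q\|_{L^p}\lesssim(k/N)^{\gamma/(2\gamma+d)}$. Hence
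$$\|\xi_Q^s\|_{L^p}\lesssim(k/N)^\kappa\le\delta.\tag6$$

**Step 2: The number of usable cells.** Let $\Lambda$ be the number of cells in $B$ divided by $k$, so that $\Lambda\ge2^{-d}N\delta^{d/\beta}/k$. We claim that
$$\Lambda\gtrsim M\delta^{-2}.\tag7$$
If $J=0$, this follows from $N\delta^{2+d/\beta}\ge k$. If $J\ge1$, then $M\le8^dN^{-1}\delta^{-d/(2\gamma)}$, and it follows from $N^2\delta^{2+d/\beta+d/(2\gamma)}=N^2\delta^{2/\lambda}\ge k$.

The second-stage count $N_Q$ of a cell is binomial with $\lceil N/2\rceil$ trials and success probability at least $\underline c/N$. Thus $\mathbb P(N_Q\ge m+3)$ is bounded away from zero. Averaging over the slots drawn and using negative association gives, for some $c_1>0$,
$$\mathbb Ee^{-|\mathcal Q|}=\mathbb E\prod_Q\Big(1-\frac{1-e^{-1}}k\mathbf 1\{N_Q\ge m+3\}\Big)\le e^{-2c_1\Lambda}.$$
Therefore $\mathbb P(|\mathcal Q|<c_1\Lambda)\le e^{-c_1\Lambda}$.

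**Step 3: Bias.** Let $\mathbb E'$ denote expectation given the first stage, the slots drawn by the cells, and the cell of every later arrival. Under this conditioning, different cells are independent. Within a cell $Q$, subjects are i.i.d. from the law given $X_t\in Q$. We show that $Z_Q=U_Q-f(x_0)W_Q$ satisfies
$$|\mathbb E'Z_Q|\lesssim\delta+\xi_Q^s.\tag8$$

Let $Q'$ and $Q''$ range over the dyadic subcubes of $Q$ of sides $h_1$ and $h_2$, respectively. For such a subcube $E$, put $p_E=\mathbb P(X_t\in E\mid X_t\in Q)$ and $D_E=F_E-F_Q$. By (P1), $Mp_{Q''}\lesssim1$ and $Mp_{Q'}^2\lesssim1$. Write $\Phi=\Phi_G$ and expand it as
$$\Phi(F_Q+D)=\sum_{q=0}^m\Phi_q(D),\qquad\Phi_q(D)=\binom mqA(\underbrace{D,\dots,D}_q,F_Q,\dots,F_Q),$$
with $\Phi_q=0$ for $q>m$. The arguments of $A$ in $V_q$ are independent, also given the subcubes of the first three subjects. Fubini's theorem yields
$$\mathbb E'W_Q=\sum_{Q''}Mp_{Q''}^2,\qquad\mathbb E'U_Q=\sum_{Q''}Mp_{Q''}^2\sum_{q\le2}\Phi_q(D_{Q''})+\sum_{Q'}Mp_{Q'}^3\Phi_3(D_{Q'}).$$

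Expand $\Phi(F(\cdot,x))$ about $F_{Q''}$, and average over the law of $X_t$ given $X_t\in Q''$. The linear term averages to zero, and the higher terms are $O(h_2^{2\gamma})$. Assumption 2.2 and (5) then give
$$\Phi(F_{Q''})=f(x_0)+O(\delta+\xi_Q^s).$$
Moreover, $\sum_{q\ge4}\Phi_q(D_{Q''})=O(h_0^{4\gamma})=O(\delta)$. Consequently $\mathbb E'Z_Q=\Omega+O(\delta+\xi_Q^s)$, where
$$\Omega=\sum_{Q'}Mp_{Q'}^3\Phi_3(D_{Q'})-\sum_{Q''}Mp_{Q''}^2\Phi_3(D_{Q''}).$$

If $m\le2$, then $\Omega=0$. If $\gamma\ge\gamma^*/3$, which is equivalent to $\lambda\le3\gamma/d$, then $|\Omega|\lesssim h_0^{3\gamma}\lesssim\delta$. In the remaining case the density is $\gamma$-Hölder, so $Mp_{Q''}$ and $Mp_{Q'}^2$ both equal $1+O(h_0^\gamma)$. Hence
$$\Omega=\sum_{Q'}\sum_{Q''\subseteq Q'}p_{Q''}\big[\Phi_3(D_{Q'})-\Phi_3(D_{Q''})\big]+O(h_0^{4\gamma}).$$
Expand the bracket in $D_{Q''}-D_{Q'}$. The linear term cancels, because $\sum_{Q''\subseteq Q'}p_{Q''}(D_{Q''}-D_{Q'})=0$. The rest is $O(h_0^\gamma h_1^{2\gamma})$. By (5), this proves (8).

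**Step 4: Fluctuations.** We have $W_Q\in\{0,M\}$, and $\mathbb E'W_Q\ge1$ by the Cauchy–Schwarz inequality. By Step 2, (7) and Chernoff's bound, the event
$$\Big\{|\mathcal Q|\ge c_1\Lambda,\quad\sum_{Q\in\mathcal Q}W_Q\ge|\mathcal Q|/2\Big\}$$
fails with probability at most $2e^{-c\delta^{-2}}\lesssim\delta^p$. On this event, (8) gives
$$|\hat f-f(x_0)|\lesssim\frac1{|\mathcal Q|}\Big|\sum_{Q\in\mathcal Q}(Z_Q-\mathbb E'Z_Q)\Big|+\delta+\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\xi_Q^s.$$
The $V_q$ are bounded, so $|Z_Q|\lesssim M$ and $\mathbb E'Z_Q^2\lesssim M$. When $|\mathcal Q|\ge c_1\Lambda$, Bernstein's inequality bounds the conditional $L^p$ norm of the first term by a multiple of $\sqrt{M/|\mathcal Q|}+M/|\mathcal Q|\lesssim\delta$. Finally, $\mathcal Q$ is independent of the first stage. By (6) and Minkowski's inequality, the last term also has $L^p$ norm $O(\delta)$. ∎

## B Proofs of results in Section 2

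### B.1 Proof of Lemma 2.5

Suppress $i$ and fix $\varepsilon>0$. Divide $B$ into congruent subcubes, listed so that consecutive ones share a face. Let $F_j$ be the conditional cdf at the centre of the $j$th subcube, and let $w_j^0>0$ be the probability of that subcube given $B$. By (P2), a fine enough division gives
$$\|F_j-F_{j+1}\|_\infty\le\varepsilon,\qquad\Big\|\sum_jw_j^0F_j-F_B\Big\|_\infty\le\varepsilon.$$
Define $g(w)=\mathsf T(\sum_jw_jF_j)$ on the simplex $\Sigma$ with vertices $e_j$, and let $I=[\inf_Bf-C\varepsilon,\sup_Bf+C\varepsilon]$. It suffices to prove $g(w^0)\in I$. The lemma then follows by applying Assumption 2.1 at $\sum_jw_j^0F_j\in\mathscr D$ and letting $\varepsilon\to0$. Under (F1), induction gives $g(w^0)\in I$. Assume (F2).

**Step 1: Tangent segments lie in level sets.** Let $w$ be a relative interior point with $\nabla g(w)\ne0$, the gradient being taken within the affine hull of $\Sigma$. Let $w'\in\Sigma\setminus\{w\}$ satisfy $\langle\nabla g(w),w'-w\rangle=0$. We claim that $g(w')=g(w)$.

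Put $\tilde g(u,v)=g(w+u(w'-w)+v\nabla g(w))-g(w)$, which is $C^2$ near $[0,1)\times\{0\}$. Call $u\in[0,1)$ *regular* if $\tilde g=\tilde g_u=0$ and $\tilde g_v>0$ at $(u,0)$. The point $0$ is regular.

Near a regular $u_0$, the implicit function theorem gives a $C^2$ function $\psi$ with $\tilde g(u,\psi(u,z))=z$ and $\psi(u_0,0)=\psi_u(u_0,0)=0$. Since $\mathsf T$ is not curved, $\psi$ is affine in $u$. Thus $\psi(\cdot,0)=0$, so all points near $u_0$ are regular. Also, $1/\tilde g_v(u,0)=\psi_z(u,0)$ is locally affine in $u$.

On the maximal interval $[0,u^*)$ of regular points, $1/\tilde g_v(\cdot,0)$ is therefore affine, hence bounded. If $u^*<1$, continuity would make $u^*$ regular, a contradiction. So $u^*=1$, and the claim follows from the continuity of $g$ on $\Sigma$.

**Step 2: The range of $g$.** For $w$ as in Step 1, the numbers $\langle\nabla g(w),e_j-w\rangle$ have $w$-weighted mean zero. Hence $\langle\nabla g(w),w'-w\rangle=0$ for some $w'$ on an edge $[e_j,e_{j+1}]$. Then $g(w)=g(w')$ is within $C\varepsilon$ of $\mathsf T(F_j)$, so $g(w)\in I$.

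It follows that $\nabla g$ vanishes on the open set where $g\notin I$. For $z\notin I$, the set $\{g=z\}$ is therefore open and closed in the relative interior of $\Sigma$. It is not the whole relative interior, because $g(e_1)\in I$. So it is empty. ∎

## C Proofs of results in Section 3

### C.1 Proof of Theorem 3.1

**Step 0: Scales.** Write $\delta=\delta(n,K)$, $\epsilon_l=\delta(n_l,\bar K)$ and $w_l=2n/n_l$. Epoch $l$ lasts at least $n_l$ arrivals, and $n_0<2n$. So $w_l>1$ for every epoch that is started. Over these epochs, $\sum_lw_l^{-z}\lesssim1$ for each fixed $z>0$.

Both accuracy functions can be written as $\max\{(k/N)^u,(\sqrt k/N)^v\}$ with $0<u,v\le\mu$. Since $4/(3\sqrt2)<1$, there is a constant $\theta<1$ such that
$$\delta(N_{l,r},k_r)\le\theta^r\epsilon_l,\qquad\epsilon_l\le\delta w_l^\mu\le\delta w_l^\nu=\tau_l.\tag9$$
Also $k_r\le N_{l,r}\le2(3/4)^rn_l$. In particular, the experiments in Policy 1 are well defined and their cubes lie inside their bins.

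Fix $x\in[0,1]^d$. Let $i_{l,j}$ be the treatment in slot $j$ of the bin $B\ni x$ at the start of epoch $l$. Put $\Gamma_l=\min_j\Delta_{i_{l,j}}(x)$, so that $\Gamma_0=0$. Steps 1–3 concern a completed epoch $l$.

**Step 1: The leader is nearly the best slot.** Let $g_j=f_{i_{l,j}}(x_B)$ and $e_{r,j}=|\hat f_{r,j}-g_j|$. Given everything before round $r$, Lemma A.1 and (9) bound the $L^p$ norm of $e_{r,j}$ by $c\theta^r\epsilon_l$ for each $j\in\mathcal S_r$.

Let $j_r$ maximize $g_j$ over $\mathcal S_r$. If $j_r$ is dropped, every survivor $j$ satisfies $g_j\ge g_{j_r}-e_{r,j_r}-e_{r,j}$. Choosing the survivor with the smallest error, we find that in all cases
$$\max_{\mathcal S_r}g_j-\max_{\mathcal S_{r+1}}g_j\le e_{r,j_r}+\frac2{k_r}\sum_{j\in\mathcal S_r}e_{r,j}.$$
Sum over $r$. By (P3), passing from $x_B$ to $x$ costs $O(\epsilon_l)$. Hence
$$\|\Delta_{i_{l,j^*}}(x)-\Gamma_l\|_{L^p}\lesssim\epsilon_l.\tag{10}$$
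By Lemma A.1 and (P3), the variable
$$E_j=|\hat f_{0,j}-f_{i_{l,j}}(x)|+|\hat f_{\bar r,j^*}-f_{i_{l,j^*}}(x)|$$
also satisfies $\|E_j\|_{L^p}\lesssim\epsilon_l$. This remains true if $j$ is chosen from data collected before the epoch.

**Step 2: A good treatment is retained.** Let slot $j$ attain $\Gamma_l$. If it is not overwritten, then $\Gamma_{l+1}=\Gamma_l$. If it is overwritten, then
$$0\le f_{i_{l,j}}(x)-f_{i_{l,j^*}}(x)<E_j-\tau_l.$$
In both cases $0\le\Gamma_{l+1}-\Gamma_l\le E_j\mathbf 1\{E_j>\tau_l\}\le E_j^{q+1}/\tau_l^q$ for every $q>0$. Take $q=(1+\mu)/(\nu-\mu)$. By (9), $\|\Gamma_{l+1}-\Gamma_l\|_{L^p}\lesssim\delta/w_l$. Summing over epochs gives $\|\Gamma_l\|_{L^p}\lesssim\delta$, uniformly in $l$.

**Step 3: Every slot is good.** Whether or not slot $j$ is overwritten,
$$\Delta_{i_{l+1,j}}(x)\le\Delta_{i_{l,j^*}}(x)+\tau_l+E_j.$$
Combine this with (10), Step 2 and $\tau_l\le2\tau_{l+1}$. For every started epoch and every slot, we obtain
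$$\|\Delta_{i_{l,j}}(x)\|_{L^p}\lesssim\tau_l.\tag{11}$$
For $l=0$ this holds because gaps are bounded and $\tau_0\ge\epsilon_0=1$.

**Step 4: The margin condition.** Take $p=4(1+\alpha)$. Let subject $t$ arrive in round $r$ of epoch $l$, and put $Z=\Delta_{\pi_t}(X_t)$. The covariate $X_t$ is independent of earlier rounds. Given these rounds and $X_t$, the subject's slot is uniform on a set of $2^{-r}\bar K$ slots. Hence (11) gives
$$\mathbb E[Z^p\mid X_t=x]\le\frac{2^r}{\bar K}\sum_{j=1}^{\bar K}\mathbb E\,\Delta_{i_{l,j}}(x)^p\le\sigma^p,\qquad\sigma=c\,2^{r/p}\tau_l.$$
If $Z>0$, then $Z\ge\Delta(X_t)>0$. So, for $\iota\in\{0,1\}$,
$$\mathbb E[Z^\iota\mathbf 1\{Z>0\}\mid X_t=x]\le\sigma^\iota\min\{1,(\sigma/\Delta(x))^{p-\iota}\}\,\mathbf 1\{\Delta(x)>0\}.$$
Integrate over $\{0<\Delta\le\sigma\}$ and over the sets $\{2^j\sigma<\Delta\le2^{j+1}\sigma\}$, $j\ge0$. By (P4) and $p-\iota>\alpha$, the result is $O(\sigma^{\iota+\alpha})$. The sum over all subjects is therefore at most a multiple of
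$$\sum_{l,r}(3/4)^r2^{r/4}\,n_l\,\tau_l^{\iota+\alpha}\lesssim n\delta^{\iota+\alpha}\sum_lw_l^{\nu(\iota+\alpha)-1}\lesssim n\delta^{\iota+\alpha}.$$
The last step uses $\nu(1+\alpha)\le(2\beta+2d)/(3\beta+2d)<1$. The choices $\iota=1$ and $\iota=0$ give the two claims. ∎

### C.2 Proof of Theorem 3.2

**Step 1: Reduction to testing.** Let $n^{-\mu}\le\delta\le1$ and $\rho=1/\lceil\delta^{-1/\beta}\rceil$, so that $\delta^{1/\beta}/2\le\rho\le\delta^{1/\beta}$. Partition $[0,1]^d$ into cubes of side $\rho$, and call $\lceil\rho^{\alpha\beta-d}\rceil$ of them *active*. Their total volume lies in $[\rho^{\alpha\beta},2\rho^{\alpha\beta}]$. On an active cube $B$, put $w(x)=\operatorname{dist}(x,\partial B)^\beta\le\delta$.

For each active $B$, we shall construct a *good* and a *bad* law for a random map $x\mapsto F(\cdot,x)\in\mathscr D$ on the closure of $B$, with the following properties.

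- The maps equal a fixed cdf $H$ on $\partial B$.
- They satisfy (P2) and (P3) with constants $L/2$ and $L'/2$.
- Under each law, $\mathsf T(F(\cdot,x))$ is non-random. The good value exceeds the bad value by at least $c_1w(x)$, for a constant $c_1>0$.

Given labels $\sigma_B\in\{0,\dots,K\}$, draw the map of treatment $i$ on $B$ from the good law if $i=\sigma_B$, and from the bad law otherwise. These draws are independent across cubes and treatments. Outside the active cubes, use $H$. Covariates are uniform, and potential outcomes are independent given the covariates and the maps.

A segment joining different cubes crosses their boundaries, so (P2) and (P3) hold globally. Since $\alpha\beta\le1$,
$$\mathbb P(0<\Delta(X_t)\le u)\le2\rho^{\alpha\beta}\min\{1,2d(u/c_1)^{1/\beta}/\rho\}\le4d\,c_1^{-\alpha}u^\alpha.$$
Every realization thus lies in $\mathcal P$ once $C_0\ge4dc_1^{-\alpha}$.

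Fix a policy, an active cube $B$, and the labels of the other cubes. Let $\mathbb Q_i$ be the law of the observed outcomes when $\sigma_B=i$, given all covariates and randomizations, with the maps integrated out. Put $\overline{\mathrm{TV}}=K^{-1}\sum_{i=1}^K\mathrm{TV}(\mathbb Q_0,\mathbb Q_i)$. We claim that it suffices to prove
$$\mathbb E\,\overline{\mathrm{TV}}^2\le\frac1{16(1+4^d)}.\tag{12}$$

Let $N^\circ$ count the arrivals in the concentric subcube of $B$ of side $\rho/2$, and let $N_i^\circ$ count those among them given treatment $i$. Since $\mathbb EN^\circ=n(\rho/2)^d\ge4^{-d}$, we have $\mathbb E(N^\circ)^2\le(1+4^d)(\mathbb EN^\circ)^2$. Write $\mathbb E_i$ for expectation when $\sigma_B=i$. By (12) and the Cauchy–Schwarz inequality,
$$\frac1K\sum_{i=1}^K\mathbb E_iN_i^\circ\le\frac{\mathbb EN^\circ}K+\mathbb E[N^\circ\,\overline{\mathrm{TV}}]\le\frac34\mathbb EN^\circ.$$
Now draw the labels independently and uniformly from $\{1,\dots,K\}$. Each active cube contributes, in expectation, at least $n(\rho/2)^d/4$ suboptimal assignments, each costing at least $c_1(\rho/4)^\beta$. Summing over the active cubes gives both lower bounds.

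**Step 2: A bound for adaptive assignments.** Suppose that all cdfs used have densities in $[1/2,3/2]$ with respect to $H$. The joint density of the first $t$ observed outcomes is a product, over cubes and treatments, of integrated likelihoods. Hence the predictive density of outcome $t$ is the same under $\mathbb Q_0$ and $\mathbb Q_i$ unless $X_t\in B$ and $\pi_t=i$.

Suppose that in this exceptional case the two predictive densities differ by at most $\varepsilon_t$, a function of the covariates only. Their Kullback–Leibler divergence is then at most their $\chi^2$ divergence, which is at most $2\varepsilon_t^2$. The chain rule and $\sum_i\mathbf 1\{\pi_t=i\}=1$ give
$$\sum_{i=1}^K\mathrm{KL}(\mathbb Q_0,\mathbb Q_i)\le2\sum_{t=1}^n\mathbf 1\{X_t\in B\}\varepsilon_t^2.$$
By Pinsker's inequality,
$$\mathbb E\,\overline{\mathrm{TV}}^2\le\frac1K\sum_{t=1}^n\mathbb E[\mathbf 1\{X_t\in B\}\varepsilon_t^2].\tag{13}$$

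In the remaining steps, $\omega\in(0,1/4]$ is a small constant, and implicit constants do not depend on it.

**Step 3: Part (i).** Let $H=(H_1+H_2)/2$. The bad map is constantly $H$, and the good map is $H+\omega w(x)(H_1-H_2)$. For small $\omega$, the properties in Step 1 hold with $c_1=c_-\omega$. We can take $\varepsilon_t=2\omega\delta$. The right side of (13) is then at most $4\omega^2n\delta^{2+d/\beta}/K=4\omega^2$, which gives (12) for small $\omega$.

**Step 4: Part (ii), construction.** Let $H$ be the mixture at which $\mathsf T$ is curved. Choose directions $D_1,D_2$ in the triangle, tangent and transversal to the level curve, so that $g(u,v)=\mathsf T(H+uD_1+vD_2)-\mathsf T(H)$ satisfies
$$g_u(0,0)=0,\qquad g_v(0,0)>0,\qquad g_{uu}(0,0)\ne0.$$
Since $H$ is interior to the triangle, $D_1$ and $D_2$ have bounded densities $\phi_1,\phi_2$ with respect to $H$.

A short segment in direction $D_2$ satisfies Assumption 2.3. By part (i), we may therefore assume $\delta=(\sqrt K/n)^\lambda>(K/n)^\mu$. This forces $\gamma<\gamma^*<\beta/2$, and
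$$n^2\delta^{2+d/\beta+d/(2\gamma)}=K,\qquad n\delta^{d/(2\gamma)}\le1.\tag{14}$$

Near the origin there is a $C^2$ function $\psi$ with $g(u,\psi(u,z))=z$. At the origin, $\psi=\psi_u=0$, $\psi_z>0$ and $\psi_{uu}\neq0$. A second use of the implicit function theorem gives a $C^2$ function $\zeta$ with $\zeta(0)=0$ and
$$\int_0^{2\pi}\psi(\eta\cos\theta,\zeta(\eta))\,d\theta=0\quad\text{for small }|\eta|.\tag{15}$$
Differentiating (15) gives $\zeta'(0)=0$ and $\zeta''(0)=-\psi_{uu}(0,0)/(2\psi_z(0,0))\ne0$. So, for small $\eta,\eta'\ge0$, the function $\zeta$ does not change sign, and
$$|\zeta(\eta)|\asymp\eta^2,\qquad|\zeta(\eta)-\zeta(\eta')|\lesssim|\eta^2-\eta'^2|.\tag{16}$$

Let $h=\delta^{1/(2\gamma)}/24$ and $\chi(z)=\min\{1,(2-2\max_j|z_j|)_+\}$. With $\Theta_y$ i.i.d. uniform on $[0,2\pi]$, define
$$\xi(x)=\cos\Big(\sum_{y\in\mathbb Z^d}\Theta_y\,\chi(x/h-y)\Big).$$
This field has three properties. It is Lipschitz with constant $O(1/h)$. Its restrictions to sets at sup-distance at least $2h$ are independent. Finally, at each $x$ some coefficient $\chi(x/h-y)$ equals one, so $\xi(x)$ has the law of $\cos\Theta_0$.

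Define the *rough map* by $F(\cdot,x)=H+u(x)D_1+v(x)D_2$, where
$$\eta(x)=\sqrt{\omega w(x)},\qquad u(x)=\eta(x)\xi(x),\qquad v(x)=\psi\big(u(x),\zeta(\eta(x))\big).$$
We have $|u|+|v|\lesssim\sqrt{\omega\delta}$. For small $\omega$, the map therefore takes values in $\mathscr D$ and has densities in $[1/2,3/2]$. By (15),
$$\mathbb Eu(x)=\mathbb Ev(x)=0\quad\text{for every }x.\tag{17}$$

The target of the rough map is $\mathsf T(H)+\zeta(\eta(x))$. By (16), it is $\beta$-Hölder with constant $O(\omega)$. Furthermore,
$$|u(x)-u(x')|\lesssim\sqrt\omega\,\|x-x'\|^{\beta/2}+\sqrt{\omega\delta}\min\{1,\|x-x'\|/h\}\lesssim\sqrt\omega\,\|x-x'\|^\gamma.$$
The same bound holds for $v$, because $\psi$ and $\zeta$ are Lipschitz near the origin.

If $\zeta\ge0$, let the rough map be good and the constant map $H$ be bad. Otherwise, reverse these roles. For small $\omega$, the properties in Step 1 hold with $c_1\asymp\omega$.

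**Step 5: Part (ii), information.** Join two subjects if their covariates are at sup-distance less than $2h$. Let $r_t$ be the number of other subjects in the connected component of $t$.

Under the rough law, the predictive density at $X_t\in B$ is
$$1+\mathbb E[u(X_t)\mathcal L]\,\phi_1+\mathbb E[v(X_t)\mathcal L]\,\phi_2.$$
Here the expectations are over the phases only, and $\mathcal L$ is the likelihood of the earlier outcomes of the same treatment in $B$, normalized to have mean one. Factors from other components are independent of the rest and cancel. At most $r_t$ factors remain. Each lies in $[e^{-z},e^z]$, where $z\lesssim\sqrt{\omega\delta}$.

After this cancellation $\mathcal L\ge e^{-2zr_t}$, so $\mathbb E|\mathcal L-1|=2\mathbb E(1-\mathcal L)_+\le4zr_t$. By (17), we may replace $\mathcal L$ by $\mathcal L-1$ in the predictive density. Hence (13) holds with $\varepsilon_t=c\,\omega\delta\,r_t$.

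If $r_t\ge j$, the graph contains a tree on $t$ and $j$ other subjects. By Cayley's formula,
$$\mathbb P(r_t\ge j\mid X_t)\le\binom{n-1}j(j+1)^{j-1}(4h)^{dj}\le\big(en(4h)^d\big)^j.$$
By (14), $en(4h)^d\le1/2$. Thus $\mathbb E[r_t^2\mid X_t]\lesssim nh^d$. Using (13) and (14) once more,
$$\mathbb E\,\overline{\mathrm{TV}}^2\lesssim\omega^2\delta^2\cdot n\rho^d\cdot nh^d/K\le\omega^2.$$
This gives (12) for small $\omega$.

**Step 6: Part (iii).** Decreasing $\kappa'$ strengthens the claim, so assume $\kappa<\kappa'<\min\{\mu,s\gamma/d\}$. Note that $\kappa<\mu$ implies $s\gamma<\beta$. Fix an integer $q>2/(\kappa'/\kappa-1)$.

*The functional.* Choose distinct points $y_{o,j}\in[a,b]$, indexed by a *class* $o\in\{0,1\}^d$ and $j\in\{0,1,2\}$. Let $\vartheta_j=2\pi j/3$, and let $F\{y\}$ be the mass of $F$ at $y$. Define
$$z_o(F)=2^{d+1}\sum_je^{\mathrm i\vartheta_j}F\{y_{o,j}\},\qquad\mathsf T(F)=\sum_o|z_o(F)|^s\cos(q\arg z_o(F)).$$
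The function $|z|^s\cos(q\arg z)$ is positively homogeneous of degree $s\ge1$ and smooth away from $0$. On bounded sets it is therefore Lipschitz and Hölder smooth of order $s$. By Remark 2.4, Assumptions 2.1 and 2.2 hold with $\mathscr D=\mathscr F$.

*The maps.* For complex numbers $|z_o|\le1$, let $H_z$ put mass $(1+\operatorname{Re}(z_oe^{-\mathrm i\vartheta_j}))/(3\cdot2^d)$ at $y_{o,j}$. Then $z_o(H_z)=z_o$. Let $h=\delta^{1/(s\gamma)}$, and for $y\in\mathbb Z^d$ let $\chi_y(x)=\prod_{l=1}^d(1-|x_l/h-y_l|)_+$. These functions sum to one. At each $x$, at most one $y$ in each parity class has $\chi_y(x)>0$. Use the map $x\mapsto H_{z(x)}$, where
$$z_o(x)=\sum_{y\equiv o\ (\mathrm{mod}\ 2)}\big(\omega w(x)\chi_y(x)\big)^{1/s}e^{\mathrm i\Theta_y}.$$
The $\Theta_y$ are i.i.d. and uniform on the solutions in $[0,2\pi)$ of $\cos(q\theta)=1$ under the good law, and of $\cos(q\theta)=-1$ under the bad law. The targets are then $\omega w(x)$ and $-\omega w(x)$.

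Since $\gamma\le\beta/s\le1/s$ and $h^\gamma=\delta^{1/s}$, each summand is $\gamma$-Hölder with constant $O(\omega^{1/s})$. At most two summands enter any increment of $z_o$. So the properties in Step 1 hold for small $\omega$.

*The testing bound.* To bound $\mathrm{TV}(\mathbb Q_0,\mathbb Q_i)$, reveal all potential outcomes. Only those of treatment $i$ in $B$ change in law, and they are independent of the others. Their classes are uniform and independent of the phases. Given the classes, the informative outcomes split into independent groups, one for each $y$.

Consider a group of size $N_y$. Its two densities $p^\pm$ relative to the uniform law are mixtures over $\theta$ of $\prod_t(1+\eta_t\cos(\theta-\vartheta_{j_t}))$, where $0\le\eta_t\le\delta^{1/s}$. Let $\varpi$ be the difference of the two phase laws. It annihilates trigonometric polynomials of degree below $q$, so
$$\|p^+-p^-\|_{L^2}^2=\iint\prod_t\Big(1+\frac{\eta_t^2}2\cos(\theta-\theta')\Big)d\varpi(\theta)\,d\varpi(\theta')\le4\sum_{j\ge q}\frac{(N_y\delta^{2/s})^j}{j!}.$$
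The quantity $nh^d$ is a positive power of $n$, so there are $O(n)$ groups. By Bernstein's inequality and a union bound, with probability tending to one every set $\{\chi_y>0\}$ contains at most $2n(2h)^d$ covariates. On that event, $N_y\delta^{2/s}\lesssim n^{1-\kappa'/\kappa}$ for all $y$. Summing the total variation distances over the groups gives
$$\overline{\mathrm{TV}}\lesssim n^{1+q(1-\kappa'/\kappa)/2}\to0.$$
Hence (12) holds for large $n$. ∎

### C.3 Proof of Corollary 3.3

As $\mathsf T$ is non-constant, its derivative along some segment of $\mathscr D$ is positive at an interior point. A subsegment then satisfies Assumption 2.3. If $\mathsf T$ is not curved, it is flat by (F2), and Theorems 3.1(i) and 3.2(i) apply. If it is curved, use Theorems 3.1(ii) and 3.2(ii). Here $s\ge\beta/\gamma$ implies $\kappa\ge\mu$, so the third term in (3) is redundant. The lower bounds use uniform covariates, and therefore hold over $\mathcal P^*$ as well as $\mathcal P$. ∎
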